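# The Complexity of Noise-Induced Multimodality and the Price of Resampling on Quasi-Concave Functions With Gaussian Actuator Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust optimization under isotropic Gaussian actuator noise is analyzed for quasi-concave fitness functions with values in $[0,1]$ and no plateaus. Although these functions are unimodal, their expected fitness can have $\exp(\Theta(\eta^{-1/2}))$ peaks separated by valleys of depth $\eta$, and no more in any dimension. The worst-case number of evaluations needed to maximize it to accuracy $\eta\to0$ is also $\exp(\Theta(\eta^{-1/2}))$, up to factors polynomial in the dimension and the search radius. The objectives followed by truncation selection behave differently. A fixed quantile of a single evaluation is maximized, with tolerance $\eta$ in value and probability, by a classical evolution strategy (ES) at polynomial cost. For the same quantile of an average of $\kappa$ evaluations, the cost is $\exp(\Theta(1/\eta))$ for every fixed $\kappa\ge2$. The lower bounds hold for all algorithms. The Lipschitz rank-dependent robustness measures of polynomial cost are also characterized. In particular, the mean of the worst $\alpha$-fraction of outcomes has polynomial cost exactly when $\alpha\le1/2$.**

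***Index Terms*—Black-box complexity, evolution strategies, noise-induced multimodality, resampling, robust optimization.**

## I. Introduction

A design $y\in\mathbb R^N$ is rarely realized exactly. Under *actuator noise* of strength $\varepsilon$, its fitness is the random variable

$$\tilde f(y)=f(y+\varepsilon Z),\qquad Z\sim\mathcal N(0,I).$$

The most common form of robust optimization maximizes the expected fitness $\mathrm E[\tilde f(y)]$ [2]. Taking this expectation smooths $f$, so one might expect it to simplify the search. However, Sendhoff, Beyer, and Olhofer observed that noise can split one optimum into two. This led to the functions with noise-induced multimodality (FNIM) [3], [4].

Beyer and Sendhoff [1], [5] studied the $(\mu/\mu_I,\lambda)$-ES on one such function, called $f_2$. They found that it misses the maximizer of the expected fitness even with an infinite population. In their asymptotic analysis, averaging $\kappa$ evaluations per offspring reduces the error only like $\kappa^{-1/2}$ for a generic truncation ratio. They close [1] by asking how other algorithms cope with FNIMs, and how efficient an algorithm can be if it removes the noise by resampling.

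Three general questions lie behind these findings. How much multimodality can noise create? Can it make an easy problem hard for every algorithm? Does resampling help?

Earlier work gives qualitative information on the first question. Gaussian smoothing preserves unimodality for $N=1$ [6]. For $N\ge2$ it can destroy quasi-concavity [7], and the concavity properties that it preserves have been characterized [8]. Modes have been counted for Gaussian mixtures [9], but there the unsmoothed object already has many peaks. On the algorithmic side, sums of sigmoidal functions are NP-hard to maximize under linear constraints [10], the effect of averaging on single comparisons has been analyzed [11], and gradient methods exist for rank-dependent measures [12]. To the best of my knowledge, neither the number of noise-induced peaks nor the resulting cost of optimization has been determined.

This paper answers the three questions for quasi-concave functions $f:\mathbb R^N\to[0,1]$ without plateaus. The table gives the worst-case number of evaluations as the accuracy $\eta$ tends to zero. Factors polynomial in $N$, $1/\eta$, and the search radius (in units of $\varepsilon$) are omitted. For quantiles, the tolerance $\eta$ applies to both value and probability.

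| Objective | Cost |
|---|---|
| Fixed quantile of one evaluation | polynomial, attained by an ES |
| Fixed quantile of a $\kappa$-fold average, fixed $\kappa\ge2$ | $\exp(\Theta(\eta^{-1}))$ |
| Expected fitness | $\exp(\Theta(\eta^{-1/2}))$ |
| Mean of the worst $\alpha$-fraction, $\alpha\le1/2$ | polynomial |
| Mean of the worst $\alpha$-fraction, $\alpha>1/2$ | $\exp(\Theta((\alpha-\frac12)^{3/2}\eta^{-1/2}))$ |

Truncation selection follows the objective in the first row, and with resampling it follows the one in the second row. Thus, on this class, the ES solves a tractable robust problem. No modification of it can maximize the expected fitness instead and keep a polynomial cost.

Section II treats the expected fitness and other rank-dependent measures. Section III treats truncation selection and resampling. The search procedures and the construction of the hard functions are detailed in the appendices.

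## II. Complexity of Robust Landscapes

### A. General Considerations

Lengths are measured in units of the noise strength, so $\varepsilon=1$. Let $\mathcal U_N$ be the class of Borel functions $f:\mathbb R^N\to[0,1]$ such that every set $\{f>t\}$ is convex and every set $\{f=t\}$ has volume zero. The second condition excludes needle-in-a-haystack problems, which are hard even without noise. Put

$$p_t(y):=\Pr[\tilde f(y)>t].$$

This is continuous in $t$ and smooth in $y$. The standard normal distribution function and density are $\Phi$ and $\phi$.

A *weighting* is a nondecreasing Lipschitz function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Its Lipschitz constant is denoted by $L$. For a random variable $Y\in[0,1]$, the associated rank-dependent measure [13] is

$$E_w[Y]:=\int_0^1w(\Pr[Y>t])\,\mathrm dt,\qquad E_w(y):=E_w[\tilde f(y)].\tag{1}$$

The choice $w(p)=p$ gives the expected fitness. Given a search radius $R\ge1$, a point $y$ is an *$\eta$-solution* if $E_w(y)\ge\max_{|y'|\le R}E_w(y')-\eta$.

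Algorithms may be adaptive and randomized. They know $N$, $R$, $\eta$, and the objective, and they may evaluate and return any point of $\mathbb R^N$. They must return an $\eta$-solution with probability at least $2/3$. Only evaluations are counted.

- The *cost is at most* $B(\eta)$ if $B(\eta)\,\mathrm{poly}(N,R,1/\eta)$ noisy evaluations suffice for all $N$, $R$, and $f\in\mathcal U_N$. The perturbations $Z$ are not observed.
- The *cost is at least* $B(\eta)$ if $B(\eta)$ evaluations are necessary for some $N\le1/\eta$ and $R\le\eta^{-3}$, even when $f\in\mathcal U_N$ is Lipschitz and can be evaluated *without noise*.

An exact evaluation can simulate a noisy one, so the lower bounds cover every resampling scheme. All bounds are asserted for sufficiently small $\eta$, where the threshold depends only on the objective.

To measure multimodality, call a set of points *$\eta$-separated* if every path joining two of them contains a point at which $E_w$ is more than $\eta$ below both of their values. The *peak number* $M_w(\eta)$ is the supremum of the sizes of such sets over all $N$ and $f\in\mathcal U_N$.

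Both quantities are governed by the function

$$G:=w\circ\Phi .$$

*Theorem 1 (Growth of Peak Number and Cost):* Suppose that $[0,1]$ is a finite union of closed intervals on each of which the weighting $w$ is $C^2$, and that

$$\Lambda:=\int_{-\infty}^{\infty}\sqrt{\max\{G''(a),0\}}\,\mathrm da>0.\tag{2}$$

Then $\Lambda<\infty$. For small $\eta$, both $M_w(\eta)$ and the cost of maximizing $E_w$ are at least $\exp(c\Lambda/\sqrt\eta)$ and at most $\exp(C\Lambda/\sqrt\eta)$, where $c,C>0$ are absolute constants. This applies in particular to the expected fitness.

*Theorem 2 (Tractable Robustness Measures):* For every weighting $w$, the following are equivalent.

1) The cost of maximizing $E_w$ is at most polynomial in $1/\eta$.
2) $M_w(\eta)$ is at most polynomial in $1/\eta$.
3) $\mathbb R$ is a finite union of intervals on each of which $G$ is concave.

The proofs occupy Sections II-B and II-C. They start from Ehrhard's inequality [14]: for convex sets $K,K'$ of positive volume and $0<s<1$,

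$$\Phi^{-1}(\Pr[Z\in sK+(1-s)K'])\ge s\,\Phi^{-1}(\Pr[Z\in K])+(1-s)\,\Phi^{-1}(\Pr[Z\in K']).$$

Applied to two translates of $\{f>t\}$, it shows that

$$a_t(y):=\Phi^{-1}(p_t(y))\quad\text{is concave in }y.\tag{3}$$

Each $a_t$ is either finite everywhere or identically $\pm\infty$. Since $\log\Phi$ is concave and increasing, $p_t$ is also log-concave, which is Prékopa's classical result [15].

### B. Approximation by Concave Landscapes

We show that $E_w$ is close to the maximum of a family of concave functions whose size does not depend on $N$.

Fix a small $\delta>0$. Let $n=\lceil1/\delta\rceil$ and define $A>0$ by $\Phi(-A)=\delta/L$. Then $G(-A)\le\delta$ and $G(A)\ge1-\delta$. Abbreviate $a_{j/n}$ to $a_j$. The nonincreasing vector $(a_1(y),\dots,a_n(y))$ is the *profile* of $y$. The integrand in (1) is monotone, so

$$E_w(y)-\delta\le\frac1n\sum_{j=1}^nG(a_j(y))\le E_w(y).\tag{4}$$

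A *cell* consists of an integer $m\in\{0,\dots,n\}$ and intervals $[\ell_j,u_j]\subset[-A,A]$, $j\le m$, such that

$$\frac1n\sum_{j\le m}\max_{[\ell_j,u_j]}(H_j-G)\le\delta.\tag{5}$$

Here $H_j$ is the least concave majorant of $G$ on $[\ell_j,u_j]$. A profile *lies in* the cell if exactly $m$ of its entries are at least $-A$, and $\min\{a_j,A\}\in[\ell_j,u_j]$ for all $j\le m$.

The function $G$ is nondecreasing and $L$-Lipschitz. Hence so is $H_j$, and the two agree at $\ell_j$ and $u_j$. Extend $H_j$ with slope $L$ to the left and slope $0$ to the right. The extension is concave and nondecreasing, and it is at most $G$ outside $[\ell_j,u_j]$. By (3), the function

$$S(y):=\frac1n\sum_{j\le m}H_j(a_j(y))$$

is concave. Equations (4) and (5) give

$$S(y)\le E_w(y)+\delta\quad\text{for all }y.\tag{6}$$

If the profile of $y$ lies in the cell, then $H_j(a_j)\ge G(a_j)-\delta$ for $j\le m$, and $G(a_j)\le\delta$ for $j>m$. In that case

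$$S(y)\ge E_w(y)-2\delta.\tag{7}$$

*Lemma 1 (Number of Cells):* Partition $[-A,A]$ into intervals $I_1,\dots,I_r$. Suppose that $G(a)-c_ia^2/2$ is concave on $I_i$, where $c_i\ge0$, and let $D=\sum_i|I_i|\sqrt{c_i}$. Then a family of at most $(n+1)^r\exp(K_0D/\sqrt\delta)$ cells, independent of $f$ and $N$, covers all profiles. The constant $K_0$ is absolute.

*Proof:* We use the bracketing bound for monotone functions [16, Th. 2.7.5]. For any probability measure on $\mathbb R$, the monotone functions into $[0,1]$ are covered by $\exp(K_0/s)$ brackets of $L^2$-width at most $s$. A bracket is the set of functions lying between two given functions.

Let $\Psi:[-A,A]\to[0,D]$ be continuous, with $\Psi(-A)=0$ and slope $\sqrt{c_i}$ on $I_i$. Given a profile, record how many of the numbers $\min\{a_j,A\}$ lie in each $I_i$. There are at most $(n+1)^r$ such records. By monotonicity, a record determines $m$ and the interval $I_{i(j)}$ belonging to each $j\le m$.

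Next clip the profile to $[-A,A]$ and apply $\Psi$. The result lies in one of $\exp(K_0D/\sqrt\delta)$ brackets $([\alpha_j,\beta_j])_{j\le n}$ with $\frac1n\sum_j(\beta_j-\alpha_j)^2\le\delta$. Set

$$[\ell_j,u_j]:=\overline{I_{i(j)}}\cap\Psi^{-1}([\alpha_j,\beta_j]).$$

On this interval, $G(a)+c_{i(j)}(a-\ell_j)(u_j-a)/2$ is a concave majorant of $G$. Therefore

$$H_j-G\le c_{i(j)}(u_j-\ell_j)^2/8\le(\beta_j-\alpha_j)^2/8,$$

which gives (5). ∎

*Lemma 2 (From Cells to Upper Bounds):* Let $\delta=\eta/18$. If $B$ cells cover all profiles, then $M_w(\eta)\le B$, and the cost is at most $B\log(2B)$.

*Proof:* Suppose that the profiles of $y$ and $y'$ lie in the same cell. By (6), (7), and the concavity of $S$, we have $E_w\ge\min\{E_w(y),E_w(y')\}-3\delta$ on the segment between them. So the two points are not $\eta$-separated. The cost bound is proved in Appendix A. ∎

*Upper bound in Theorem 1:* Away from finitely many points,

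$$G''(a)=w''(\Phi(a))\phi(a)^2-a\,w'(\Phi(a))\phi(a)=O((1+|a|)\phi(a)).$$

The integrand in (2) is therefore piecewise continuous with Gaussian decay, and $\Lambda<\infty$. Fix a uniform grid on $\mathbb R$, refined by the exceptional points, whose upper Riemann sum for (2) is at most $2\Lambda$. Apply Lemma 1 to this grid with $c_i=\sup_{I_i}\max\{G'',0\}$. Then $D\le2\Lambda$ and $r=O(A)=O(\sqrt{\log(1/\delta)})$, so

$$\log B\le2K_0\Lambda/\sqrt\delta+O(\log^{3/2}(1/\delta)).$$

Lemma 2 gives the claim. ∎

*Sufficiency of condition 3) in Theorem 2:* Apply Lemmas 1 and 2 with all $c_i=0$ and with $r$ bounded independently of $\delta$. ∎

### C. Construction of Functions With Many Peaks

Write $X\preceq_\delta Y$ if $\Pr[X>t]\le\Pr[Y>t-\delta]+\delta$ for all $t$. Let $\langle X\rangle_\kappa$ denote the average of $\kappa$ independent copies of $X$. For variables in $[0,1]$, the relation $X\preceq_\delta Y$ implies

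$$E_w[X]\le E_w[Y]+(1+L)\delta,\tag{8}$$

$$\Pr[\langle X\rangle_\kappa>t]\le\Pr[\langle Y\rangle_\kappa>t-\delta]+\kappa\delta.\tag{9}$$

Equation (8) follows from (1). Equation (9) follows by replacing the summands one at a time.

The hard functions have $k$ coordinates $x$ that determine the fitness distribution and $\nu\ge2$ coordinates $s$ that supply its randomness. Let

$$\xi(s):=\sqrt2\,\big(|s|-\sqrt{\nu-1}\big),\qquad s\in\mathbb R^\nu,$$

and let $\Phi_\nu$ be the distribution function of $\xi(Z)$. Up to an additive constant,

$$\log\Phi_\nu'(a)=(\nu-1)\log\Big(1+\frac a{\sqrt{2(\nu-1)}}\Big)-a\sqrt{\frac{\nu-1}2}-\frac{a^2}4 .$$

As $\nu\to\infty$, the right side tends to $-a^2/2$ in $C^1$ on compact sets. Together with the central limit theorem, this shows that $\Phi_\nu\to\Phi$ uniformly on $\mathbb R$ and in $C^2$ on compact sets.

A *template* is a finite minimum

$$F(x,a)=\min_ih_i(a-\mathbf r_i\cdot x),\qquad x\in\mathbb R^k,\ a\in\mathbb R,\tag{10}$$

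where each $h_i:\mathbb R\to[0,1]$ is nonincreasing and $|\mathbf r_i|\le1$. It defines the random variables $Y_x:=F(x,\xi(Z))$.

For $\rho\ge1$ and $0<\omega\le1$, a *$(\rho,\omega)$-code* is a set $V\subset[-1,1]^k$ of at least two vectors of length $\rho$, with $v\cdot v'\le(1-\omega)\rho^2$ for $v\ne v'$. Its *core* is

$$\mathcal K:=\{x\in\operatorname{conv}V:\ v\cdot x\le(1-\omega/4)\rho^2\text{ for all }v\in V\}.$$

Given a template, a code, and $\delta$, call $y$ *poor for $f$* if $\tilde f(y)\preceq_\delta Y_x$ for some $x\in\mathcal K$. The next lemma is proved in Appendix B.

*Lemma 3 (Hidden Peaks):* Fix a template, a $(\rho,\omega)$-code $V$, and $0<\delta\le\omega$. There are Lipschitz functions $f_W\in\mathcal U_{k+\nu}$ for $W\subset V$, and points $y_v$ with $|y_v|\le C_\nu k\delta^{-3/2}$ for $v\in V$, with these properties.

1) $Y_v\preceq_\delta\tilde f_W(y_v)$ whenever $v\in W$.
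2) For $v\ne v'$, every path from $y_v$ to $y_{v'}$ contains a point that is poor for $f_V$.
3) An algorithm that returns a non-poor point with probability at least $2/3$ on every $f_{\{v\}}$ needs at least $\frac23|V|-1$ exact evaluations.

Poor points are suboptimal when the quality of $Y_x$ is strongly convex in $x$. Indeed, let $\psi$ have Hessian at least $\chi I$ on $[-1,1]^k$, and let $x=\sum_v\theta_vv\in\mathcal K$ be a convex combination. Then $|x|^2=\sum_v\theta_v\,v\cdot x\le(1-\omega/4)\rho^2$, and

$$\psi(x)\le\sum_v\theta_v\psi(v)-\frac\chi2(\rho^2-|x|^2)\le\max_V\psi-\frac{\chi\omega\rho^2}8.\tag{11}$$

We now build a template with this property. Let $U$ have a smooth density that is positive on $(-1,1)$ and zero elsewhere. Choose $b_1<\dots<b_k$ and $0<r_j\le d_j\le1$ so that the *blocks* $[b_j-2d_j,b_j+2d_j]$ are disjoint. In (10), take $\mathbf r_j=r_je_j$ and

$$h_j(u)=\begin{cases}1,&u<b_j-d_j,\\ \big(k-j+\Pr[b_j+d_jU>u]\big)/k,&u\ge b_j-d_j.\end{cases}$$

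Let $x\in[-1,1]^k$ and $|u|<1$. At the level $t=(k-j+\Pr[U>u])/k$, we have $\Pr[Y_x>t]=\Phi_\nu(b_j+r_jx_j+d_ju)$. With $G_\nu:=w\circ\Phi_\nu$, substitution in (1) gives

$$\psi(x):=E_w[Y_x]=\frac1k\sum_{j=1}^k\mathrm E\,G_\nu(b_j+r_jx_j+d_jU).\tag{12}$$

*Lemma 4 (From Blocks to Lower Bounds):* Suppose that each expectation in (12) has second derivative at least $\gamma\in(0,1]$ for $x_j\in[-1,1]$. Let $V_0$ be a $(\rho,\omega)$-code with $\gamma\omega\rho^2\ge40k\eta$ and $\eta|V_0|\ge4$. Then $M_w(\eta)\ge\eta|V_0|/2$. Moreover, an $\eta$-solution requires at least $\eta|V_0|/3-1$ exact evaluations for $N=k+\nu$ and some $R=O_{\nu,L}(k\eta^{-3/2})$.

*Proof:* Since $0\le\psi\le1$, there is a subset $V\subset V_0$ with $|V|\ge\eta|V_0|/2$ on which $\psi$ varies by at most $\eta$. Apply Lemma 3 to $V$ with $\delta=\eta/(1+L)$. This is at most $\omega$ because $\rho^2\le k$.

By (8), $E_w(y_v)\ge\max_V\psi-2\eta$ for $v\in W$. By (8) and (11) with $\chi=\gamma/k$, every poor point has $E_w\le\max_V\psi-4\eta$. Parts 2) and 3) of Lemma 3 give the two claims. ∎

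*Lower bound in Theorem 1:* A lower Riemann sum for (2) provides finitely many disjoint compact intervals $I_i$ and numbers $c_i>0$ such that

$$G''\ge2c_i\ \text{on }I_i,\qquad\sum_i|I_i|\sqrt{c_i}\ge\Lambda/2.$$

We may assume that each $\Phi(I_i)$ lies in the interior of a $C^2$ piece of $w$. Fix $\nu$ so large that $G_\nu''\ge c_i$ on $I_i$ for all $i$.

Put $\gamma=80\eta$. In $I_i$, place $\lfloor|I_i|\sqrt{c_i}/(5\sqrt\gamma)\rfloor$ disjoint blocks with $r_j=d_j=\sqrt{\gamma/c_i}$. The second derivatives in Lemma 4 are then at least $\gamma$, and

$$\frac{\Lambda}{10\sqrt{80\eta}}-O(1)\le k=O(\eta^{-1/2}).$$

For a fixed $v\in\{-1,1\}^k$, Hoeffding's inequality shows that at most a fraction $e^{-k/8}$ of the vertices $v'$ satisfy $v\cdot v'>k/2$. Greedy selection therefore yields a $(\sqrt k,\frac12)$-code of size at least $e^{k/8}$. Lemma 4 gives both lower bounds, with $N=O(\eta^{-1/2})$ and $R=O(\eta^{-2})$. ∎

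*Necessity of condition 3) in Theorem 2:* A locally concave function on an interval is concave. Hence, if 3) fails, infinitely many points have no neighborhood on which $G$ is concave. For any $k\ge4$ we can therefore choose $k$ disjoint bounded open intervals on none of which $G$ is concave.

Consider the $j$th interval. The smooth functions $b\mapsto\mathrm E\,G(b+dU)$ converge uniformly to $G$ as $d\to0$. For some small $d_j$, such a function must have a positive second derivative at a point $b_j$ whose block lies inside the interval. For fixed $d_j$, the uniform convergence $G_\nu\to G$ implies uniform convergence of the second derivatives of the smoothed functions. Thus, for small $r_j$ and large $\nu$, the derivative condition of Lemma 4 holds with some $\gamma\in(0,1]$ independent of $\eta$.

Take $\rho=1$ and $\omega=40k\eta/\gamma$. A maximal packing of the unit sphere gives a code of size $\Omega(\eta^{-(k-1)/2})$. The peak number and the number of evaluations are therefore $\Omega(\eta^{-(k-3)/2})$, with $N$ constant and $R=O(\eta^{-3/2})$. Since $k$ is arbitrary, both 1) and 2) fail. ∎

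### D. Examples and Discussion

For the expected fitness, $G=\Phi$ is convex on the negative half-line. A block of width $d$ contributes a convexity defect of order $d^2$. About $\eta^{-1/2}$ blocks are thus visible at accuracy $\eta$, and each carries one binary decision. This explains the exponent. It also shows that an accuracy of order $N^{-2}$ can require $e^{\Omega(N)}$ evaluations.

The mean of the worst $\alpha$-fraction of outcomes, or conditional value at risk, has $w(p)=\max\{p-1+\alpha,0\}/\alpha$. For $0<\alpha\le1/2$, the function $G$ vanishes up to $\Phi^{-1}(1-\alpha)\ge0$ and is concave afterwards. The cost is then polynomial. For $1/2<\alpha\le1$,

$$\Lambda=\frac1{\sqrt\alpha}\int_0^{\Phi^{-1}(\alpha)}\sqrt{a\,\phi(a)}\,\mathrm da=\Theta\big((\alpha-\tfrac12)^{3/2}\big).$$

So the transition occurs exactly at $\alpha=1/2$.

A bounded, nondecreasing, concave function on a left half-line is constant. By Theorem 2, every tractable weighting therefore vanishes near $p=0$. In other words, a tractable measure must ignore a positive fraction of the most favorable outcomes.

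## III. Resampling

### A. Motivation

Let $\langle f\rangle_\kappa(y)$ be the average of $\kappa$ independent noisy evaluations at $y$. The $(\mu/\mu_I,\lambda)$-ES draws $\lambda$ offspring $y+\sigma z_l$ with $z_l\sim\mathcal N(0,I)$. It ranks them by $\langle f\rangle_\kappa$ and moves to the centroid of the best $\mu$.

Let $\vartheta=\mu/\lambda$. The infinite-population formula [1, Th. 2] and Gaussian integration by parts give the expected step

$$\frac{\sigma^2}\vartheta\,\nabla_y\Pr[\langle f\rangle_\kappa(y+\sigma z)>\tau],$$

where $\tau$ is held at the current selection threshold. For small $\sigma$, the objective that the ES follows is thus the quantile

$$q_{\kappa,\vartheta}(y):=\sup\{t:\Pr[\langle f\rangle_\kappa(y)>t]\ge\vartheta\}.$$

For instance, the steady state in [1, eq. (59)] with $u=\sigma=0$ is the maximizer of $q_{1,\vartheta}$ on $f_2$. This observation motivates the following problem but is not used in the proofs.

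Fix $\vartheta\in(0,1)$. The function $q_{\kappa,\vartheta}$ is upper semicontinuous, so it attains its maximum $q^*$ over $|y|\le R$ at some $y^*$. Quantiles can be sensitive to small changes of probability, so we allow a tolerance in both directions. A point $y$ is an *$\eta$-solution* if

$$\Pr[\langle f\rangle_\kappa(y)>q^*-\eta]\ge\vartheta-\eta.\tag{13}$$

Cost is defined as in Section II-A.

### B. Runtime Without Resampling

Quantile improvement under truncation selection is known for infinite populations [17]. The next theorem is a global runtime bound for finite populations under noise. Its distance argument is the one used for normalized gradient methods on quasi-convex functions (see [18]).

*Theorem 3 (Polynomial Runtime of the ES):* Let $\kappa=1$, $f\in\mathcal U_N$, and $0<\eta<\vartheta/3$. Start the $(\mu/\mu_I,\lambda)$-ES at $0$ and run it for $g_{\max}$ generations with the constant parameters

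$$\sigma^2=\frac{\vartheta^2\eta}{32\sqrt N},\qquad g_{\max}=\Big\lceil\frac{40R^2}{\sigma^2\eta}\Big\rceil,$$

$$\lambda=\Big\lceil\frac{32N}{\vartheta^2\eta}+\frac{128\log(20g_{\max})}{\eta^2}\Big\rceil,\qquad\mu=\lfloor(\vartheta-\eta/2)\lambda\rfloor.$$

With probability at least $0.8$, one of the parental centroids satisfies $p_{q^*}(y)\ge\vartheta-\eta$. Consequently, the cost of maximizing $q_{1,\vartheta}$ is polynomial.

*Proof:* The survival function of an offspring's fitness is

$$p_t^\sigma(y):=\Pr[f(y+\sqrt{1+\sigma^2}\,Z)>t].$$

It is log-concave in $y$, and $|\nabla p_t^\sigma|\le1$. The Kullback–Leibler divergence of $\mathcal N(0,(1+\sigma^2)I)$ from $\mathcal N(0,I)$ is at most $N\sigma^4/4$. Pinsker's inequality therefore gives $|p_t^\sigma-p_t|\le\eta/8$.

Consider a generation with parent $y$. Let $\tau$ be the $(\mu+1)$th best fitness value and let $P=p_\tau^\sigma(y)$. Then $P$ is distributed as the $(\mu+1)$th smallest of $\lambda$ independent uniform variables. Call the generation *regular* if

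$$\vartheta-5\eta/8\le P\le\vartheta-3\eta/8.$$

By inequality (17) in Appendix A, a generation is irregular with probability at most $2e^{-\lambda\eta^2/128}\le0.1/g_{\max}$.

Suppose that the generation is regular and $p_{q^*}(y)<\vartheta-\eta$. Then $p^\sigma_{q^*}(y)<P$, so $\tau<q^*$. It follows that $p_\tau^\sigma(y^*)\ge\vartheta-\eta/8\ge P+\eta/4$. Put $\mathbf d=\nabla\log p_\tau^\sigma(y)$. Log-concavity and $P\ge\vartheta/2$ give

$$\mathbf d\cdot(y^*-y)\ge\log\frac{p_\tau^\sigma(y^*)}P\ge\frac\eta4,\qquad|\mathbf d|\le\frac2\vartheta.$$

Given $\tau$, the selected mutations, taken in random order, are independent copies of $z$ conditioned on fitness above $\tau$. Their mean is $\sigma\mathbf d$ by Gaussian integration by parts, and their mean squared length is at most $N/P$. Since $\mu\ge\vartheta\lambda/2$, the next parent $y'$ satisfies

$$\mathrm E\big[|y'-y^*|^2\,\big|\,y,\tau\big]-|y-y^*|^2\le-\frac{\sigma^2\eta}2+\sigma^2\Big(\frac{4\sigma^2}{\vartheta^2}+\frac{4N}{\vartheta^2\lambda}\Big)\le-\frac{\sigma^2\eta}4.\tag{14}$$

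Let $\mathcal E_g$ be the event that generations $0,\dots,g$ are regular and that none of their parents meets the target. Let $D_g=\mathrm E[|y^{(g)}-y^*|^2\mathbf 1_{\mathcal E_{g-1}}]$, with $D_0=|y^*|^2\le R^2$. Equation (14) gives

$$0\le D_{g+1}\le D_g-\tfrac14\sigma^2\eta\Pr[\mathcal E_g].$$

Summing over $g$ yields $\Pr[\mathcal E_{g_{\max}-1}]\le4R^2/(\sigma^2\eta g_{\max})\le0.1$. Adding the probability of an irregular generation proves the first claim. The selection step of Appendix A then extracts a $3\eta$-solution from the parents. ∎

### C. Complexity With Resampling

*Theorem 4 (Price of Resampling):* For fixed $\kappa\ge2$ and $\vartheta\in(0,1)$, there are constants $c,C>0$ such that, for small $\eta$, the cost of finding a point satisfying (13) is at least $e^{c/\eta}$ and at most $e^{C/\eta}$.

*Proof:* The upper bound is proved in Appendix A. The lower bound rests on the fact that averaging creates *products* of probabilities. All constants below depend only on $\kappa$ and $\vartheta$.

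*Step 1: The template.* Choose $b_-<b_+$ with $\kappa\Phi(b_-+1)<\vartheta<\Phi(b_+)$. Fix $\nu$ so large that these inequalities also hold for $\Phi_\nu$, and that $\Phi_\nu'>0$ on $[b_-,b_++1]$.

For $b\in[b_-,b_+]$, divide $(b,b+1]$ into $2k$ equal intervals, called *rungs*, numbered from left to right. Split rung $i$ at its midpoint plus $x_j/(8k)$, where $j=\min\{i,2k+1-i\}$. Put

$$d=\frac1{100k},\qquad t_i=0.4+3d\big(k+\tfrac12-i\big).$$

For $x\in[-1,1]^k$, define

$$F(x,a)=\begin{cases}1,&a\le b,\\t_i+d,&a\text{ in the left part of rung }i,\\t_i,&a\text{ in the right part of rung }i,\\0,&a>b+1.\end{cases}$$

This is a decreasing staircase whose breakpoints keep their order. It has the form (10): each breakpoint contributes a function equal to $1$ on its left and to the next value of the staircase on its right. All rung values lie in $[0.37,0.44]$.

*Step 2: Strong convexity.* Let $\bar t=(0.8+1.5d)/\kappa$ and $\psi(x)=\Pr[\langle Y_x\rangle_\kappa>\bar t]$. The average exceeds $\bar t$ if some sample equals $1$ or if at least three samples fall in rungs. Otherwise it can exceed $\bar t$ only if exactly two samples fall in rungs, say $i$ and $i'$. It then does so

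- always, if $i+i'<2k+1$;
- never, if $i+i'>2k+1$;
- exactly when both samples fall in left parts, if $i+i'=2k+1$.

No possible average is closer than $d/(2\kappa)$ to $\bar t$.

Let $\alpha_i$ be the probability of the left part of rung $i$. The total probability of each rung does not depend on $x$, so

$$\psi(x)=\text{const}+\kappa(\kappa-1)\big(1-\Phi_\nu(b+1)\big)^{\kappa-2}\sum_{j=1}^k\alpha_j(x_j)\,\alpha_{2k+1-j}(x_j).\tag{15}$$

Uniformly in $b$, $i$, and $x$, we have $\alpha_i=O(k^{-1})$, $\alpha_i'=\Omega(k^{-1})$ with positive sign, and $\alpha_i''=O(k^{-2})$. Each product in (15) therefore has second derivative $\Omega(k^{-2})-O(k^{-3})$. Hence there is a constant $\gamma>0$ such that, for large $k$, the Hessian of $\psi$ is at least $96\gamma k^{-2}I$.

*Step 3: Choice of $b$ and of the code.* The mean of $\psi$ over $\{-1,1\}^k$ is continuous in $b$. It is at most $\kappa\Phi_\nu(b_-+1)$ at $b_-$ and at least $\Phi_\nu(b_+)$ at $b_+$. For large $k$, we can thus choose $b$ so that this mean equals $\vartheta+2\gamma/k$.

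By (15), the variance of $\psi$ over the vertices is $O(k^{-3})$. By Chebyshev's inequality, $\psi$ is within $\gamma/k$ of its mean on at least half of them. Greedy selection among these vertices gives a $(\sqrt k,\frac12)$-code $V$ with $|V|\ge e^{k/8}/2$. The term subtracted in (11) equals $6\gamma/k$, so

$$\psi\ge\vartheta+\gamma/k\ \text{ on }V,\qquad\psi\le\vartheta-3\gamma/k\ \text{ on }\mathcal K.\tag{16}$$

*Step 4: Hiding one peak.* Take $k=\lfloor c'/\eta\rfloor$, where $c'\le1/2$ is so small that $2\eta<d/(2\kappa)$ and $(\kappa+1)\eta\le\gamma/k$. Apply Lemma 3 with $\delta=\eta$ and $R=\eta^{-3}$. For small $\eta$, we have $k+\nu\le1/\eta$ and $|y_v|\le R$.

Let $f=f_{\{v\}}$. By (9), (16), and the gap around $\bar t$,

$$\Pr[\langle f\rangle_\kappa(y_v)>\bar t]\ge\psi(v)-\kappa\eta\ge\vartheta.$$

Thus $q^*\ge\bar t$. If $y$ is poor, then for some $x\in\mathcal K$,

$$\Pr[\langle f\rangle_\kappa(y)>q^*-\eta]\le\Pr[\langle Y_x\rangle_\kappa>\bar t-2\eta]+\kappa\eta=\psi(x)+\kappa\eta<\vartheta-\eta.$$

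So no poor point satisfies (13). Part 3) of Lemma 3 completes the proof. ∎

## IV. Conclusion

On bounded quasi-concave functions without plateaus, Gaussian actuator noise can split a single optimum into $\exp(\Theta(\eta^{-1/2}))$ peaks of the expected fitness. The worst-case cost of maximizing it has the same form. The lower bound applies to differential evolution, particle swarms, genetic algorithms, and surrogate-based methods alike. For this class, it gives a worst-case answer to the efficiency question at the end of [1].

Truncation selection without resampling avoids the difficulty, because each generation works with a single convex superlevel set. Averaging even two evaluations couples different level sets and makes the resulting objective exponentially hard. When a tractable averaged criterion is wanted, the mean of the worse half of the outcomes is available.

Several questions remain open.

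1) The hard functions are strongly elongated. The cost under a bounded condition number is not determined here.
2) Theorem 3 uses a constant mutation strength. A corresponding result for self-adaptation is not proved.
3) Theorem 4 keeps $\kappa$ fixed. The transition from $\eta^{-1}$ to $\eta^{-1/2}$ in the exponent, as $\kappa$ grows with $1/\eta$, is unknown.
4) The upper bounds do not cover $f_2$ itself, which is unbounded, is not quasi-concave, and has noise in only one coordinate.

## Appendix A
## Proofs of the Upper Cost Bounds

We use the Dvoretzky–Kiefer–Wolfowitz inequality [19]. For a distribution function $\mathsf F$ and its empirical version $\hat{\mathsf F}$ from $T$ independent samples,

$$\Pr\Big[\sup_t|\hat{\mathsf F}(t)-\mathsf F(t)|>\beta\Big]\le2e^{-2T\beta^2}.\tag{17}$$

Let $y^*$ maximize the objective under consideration over $|y|\le R$. Both algorithms are built from four steps.

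*Estimation.* Differentiating the Gaussian density gives $|\nabla p_t|\le1$ and $|\partial_i^2p_t|\le2$. Apply (17) at $y$ and at the points $y+he_i$, and take difference quotients. This estimates $p_t(y)$ and $\nabla p_t(y)$ to any accuracy $\beta$, simultaneously for all $t$. For failure probability $\zeta$, it uses $\mathrm{poly}(N,1/\beta)\log(2/\zeta)$ evaluations. Each run below has polynomially many iterations. We choose $\zeta$ so that all estimates of a given run are accurate with probability at least $0.9$, and argue on that event.

*Descent.* Let $0<\gamma<1$. Suppose that at every $y$ outside a target set with $|y-y^*|\le R$, we can compute $\mathbf d$ such that

$$|\mathbf d|\le1/\gamma,\qquad\mathbf d\cdot(y^*-y)\ge\gamma.\tag{18}$$

The update $y\leftarrow y+\gamma^3\mathbf d$ then reduces $|y-y^*|^2$ by at least $\gamma^4$. Starting at $0$, the iteration visits the target within $\lceil R^2/\gamma^4\rceil+1$ steps. All iterates are kept as candidates.

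*Catching up.* Suppose that numbers $t$ and $\bar p$ with $p_t(y^*)\ge\bar p$ are known. Let $0<\beta<1$, and use estimates of accuracy $\beta/(4R)$ at $y$. If $\hat p_t(y)\ge\bar p-4\beta$, then

$$p_t(y)\ge\bar p-5\beta.\tag{19}$$

Otherwise $\bar p>4\beta$ and $p_t(y)<\bar p-3\beta$. Since $p_\tau(y)$ is continuous in $\tau$, we can find $\tau$ with $|\hat p_\tau(y)-(\bar p-2\beta)|\le\beta/2$. Then $p:=p_\tau(y)$ lies in $[\bar p-3\beta,\bar p-\beta]$. It follows that $p\ge\beta$, $\tau<t$, and $p_\tau(y^*)\ge p+\beta$. By log-concavity,

$$\nabla p_\tau(y)\cdot(y^*-y)\ge p\log(1+\beta/p)\ge\beta\log2.$$

So the estimate of $\nabla p_\tau(y)$ satisfies (18) with $\gamma=\beta/4$. This step therefore either certifies (19) or provides a descent direction.

*Selection.* Suppose that a list of $B'$ candidates contains an $\eta'$-solution. By (17), $B'\log(2B')\,\mathrm{poly}(1/\eta')$ evaluations suffice to select a $3\eta'$-solution with probability at least $0.9$.

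For $E_w$, estimate each value within $\eta'$ and take the best. For quantiles, estimate each survival function of $\langle f\rangle_\kappa$ uniformly within $\eta'$, and take the candidate with the largest empirical quantile at level $\vartheta-2\eta'$. This quantile is at least $q^*-\eta'$. The selected candidate therefore exceeds $q^*-\eta'$ with probability at least $\vartheta-3\eta'$.

*Proof of the cost bound in Lemma 2:* Perform one descent run per cell, all with the same polynomial budget. A run stops early if one of its steps is undefined. Consider the run for a cell containing the profile of $y^*$, with target set $\{E_w\ge E_w(y^*)-6\delta\}$. If $m=0$, then (7) shows that every point is in the target. So let $m\ge1$.

At the current $y$, apply catching up with $t=m/n$, $\bar p=\delta/L$, and $\beta=\bar p/10$. If it provides a direction, use that direction. Otherwise $p_{j/n}(y)\ge\bar p/2$ for all $j\le m$. Let

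$$\mathcal J=\{j\le m:\hat p_{j/n}(y)\le1-\bar p/2\}.$$

For $j\le m$ outside $\mathcal J$, we have $a_j(y)\ge A$, so $H_j(a_j(y))$ is already maximal.

For $j\in\mathcal J$, we have $p_{j/n}(y)\in[\bar p/2,1-\bar p/4]$. On $[\bar p/8,1-\bar p/8]$, the functions $\Phi^{-1}$ and $1/(\phi\circ\Phi^{-1})$ and their derivatives are bounded by a polynomial in $1/\bar p$. Hence $a_j$ and $\nabla a_j=\nabla p_{j/n}/\phi(a_j)$ are polynomially bounded. They can be estimated to any inverse polynomial accuracy at polynomial cost.

Let $|\hat a_j-a_j(y)|\le\delta/L$, and let $s_j\in[0,L]$ be a supergradient of $H_j$ at $\hat a_j$. Then

$$\begin{aligned}H_j(a_j(y^*))&\le H_j(\hat a_j)+s_j\big(a_j(y^*)-\hat a_j\big)\\&\le H_j(a_j(y))+s_j\nabla a_j(y)\cdot(y^*-y)+2\delta,\end{aligned}$$

where the second line uses (3). Put $\mathbf d=\frac1n\sum_{j\in\mathcal J}s_j\nabla a_j(y)$. By (6) and (7),

$$\mathbf d\cdot(y^*-y)\ge S(y^*)-S(y)-2\delta\ge E_w(y^*)-E_w(y)-5\delta.$$

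Outside the target this exceeds $\delta$. An estimate of $\mathbf d$ within $\delta/(2R)$ thus satisfies (18) with $1/\gamma=\mathrm{poly}(L/\delta)$. The run therefore visits a $6\delta$-solution. Selection among the iterates of all $B$ runs returns an $18\delta$-solution, with overall probability at least $0.8$. ∎

*Proof of the upper bound in Theorem 4:* Put $\delta=\eta/(3\kappa)$, $n=\lceil1/\delta\rceil$, and $\beta=\delta/6$. Perform one descent run for each nonincreasing sequence $\bar p_1,\dots,\bar p_n$ of multiples of $\beta$ in $[0,1]$. There are at most $2^{n+1/\beta}=e^{O(\kappa/\eta)}$ such sequences. Each iteration applies catching up to all pairs $(j/n,\bar p_j)$ and uses any direction that is returned.

One of the sequences is $\bar p_j=\beta\lfloor p_{j/n}(y^*)/\beta\rfloor$. By (19), its run visits a point $y$ with $p_{j/n}(y)\ge p_{j/n}(y^*)-\delta$ for all $j$. Rounding levels down to the grid gives $\tilde f(y^*)\preceq_\delta\tilde f(y)$. By (9), $y$ is an $(\eta/3)$-solution. Selection completes the proof. ∎

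## Appendix B
## Proof of Lemma 3

The construction cuts disjoint caps from a convex body, as in entropy bounds for convex sets [20]. It then hides one cap from the algorithm, a standard device in oracle lower bounds [21].

*Construction.* Let $\zeta=\delta/(24+4\max\Phi_\nu')$ and $\Gamma=\sqrt{k/\zeta^3}$. For $W\subset V$, define the convex, $1$-Lipschitz penalty

$$\Delta_W(x)=\max\Big\{\operatorname{dist}(x,\operatorname{conv}V),\ \max_{v\in V\setminus W}\Big(\frac{v\cdot x}{\rho^2}-1+\frac\omega2\Big)\Big\}.\tag{20}$$

Let $g:[0,\infty)\to(0,1]$ be Lipschitz and strictly decreasing, with $g(0)=1$, $g(\zeta)=1-\zeta$, and $g(2\zeta)=\zeta$. Replace each $h_i$ by

$$\bar h_i(u)=\frac{1-\zeta}\zeta\int_u^{u+\zeta}h_i(u')\,\mathrm du'+\frac\zeta{1+e^u}.$$

This function is Lipschitz and strictly decreasing, takes values in $(0,1)$, and satisfies $h_i(u+\zeta)-\zeta\le\bar h_i(u)\le h_i(u)+\zeta$. Define

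$$f_W(\Gamma x,s)=\min\Big\{g(\Delta_W(x)),\ \min_i\bar h_i\big(\xi(s)-\mathbf r_i\cdot x\big)\Big\},\qquad y_v=(\Gamma v,0).$$

Then $|y_v|\le k\zeta^{-3/2}$, and $f_W$ is Lipschitz. It is quasi-concave because it is a minimum of decreasing functions of convex functions.

The values of $f_W$ lie in $(0,1)$. Each level set is therefore contained in a finite union of sets of three kinds: hyperplanes, sets on which $\operatorname{dist}(x,\operatorname{conv}V)$ is a positive constant, and sets on which $\xi(s)-\mathbf r_i\cdot x$ is constant. All of these have volume zero, so $f_W\in\mathcal U_{k+\nu}$.

By Markov's inequality, the noise moves the rescaled coordinate $x$ by more than $\zeta$ with probability at most $k/(\Gamma\zeta)^2=\zeta$. Call the complementary event $\mathcal G$. Also, every set $\{a:F(x,a)>t\}$ is a half-line, empty, or all of $\mathbb R$. Shifting $\xi(Z)$ by at most $4\zeta$ thus changes $\Pr[Y_x>t]$ by at most $4\zeta\max\Phi_\nu'\le\delta-\zeta$.

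*Part 1).* For $v\in W$ we have $\Delta_W(v)=0$. On $\mathcal G$, the first term in the minimum defining $f_W$ is therefore at least $1-\zeta$, and

$$\tilde f_W(y_v)\ge F(v,\xi(Z)+2\zeta)-\zeta.$$

This gives $Y_v\preceq_\delta\tilde f_W(y_v)$.

*Two criteria for poor points.* Write $y=(\Gamma x,s)$, and let $x^\circ$ be the Euclidean projection of $x$ onto $\operatorname{conv}V$. The core is nonempty, since it contains the midpoint of any two distinct code vectors.

(a) *If $\Delta_W(x)>3\zeta$, then $y$ is poor for $f_W$.* Indeed, $\tilde f_W(y)\le\zeta$ on $\mathcal G$. Hence $\tilde f_W(y)\preceq_\delta Y$ for every nonnegative $Y$.

(b) *If $x^\circ\in\mathcal K$, then $y$ is poor for $f_W$.* By (a), we may assume $|x-x^\circ|\le3\zeta$. On $\mathcal G$,

$$\tilde f_W(y)\le F(x^\circ,\xi(s+Z)-4\zeta)+\zeta.$$

Anderson's inequality [22] gives $\Pr[|s+Z|\le r]\le\Pr[|Z|\le r]$ for all $r$. Since $F(x^\circ,\cdot)$ is nonincreasing, $\tilde f_W(y)\preceq_\delta Y_{x^\circ}$.

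*Part 2).* The caps $\{x\in\operatorname{conv}V:v\cdot x>(1-\omega/4)\rho^2\}$ are relatively open. They are disjoint, because $|x|\le\rho$ on $\operatorname{conv}V$ and

$$|v+v'|\le\rho\sqrt{4-2\omega}\le2\rho(1-\omega/4).$$

Along a path from $y_v$ to $y_{v'}$, the projection $x^\circ$ moves continuously from one cap to another. It must therefore pass through $\mathcal K$, and (b) applies.

*Part 3).* At a given point, $f_{\{v\}}$ can differ from $f_\emptyset$ only if the term of $v$ is the unique maximum in (20) for $W=\emptyset$. This happens for at most one $v$.

Next, any given $y$ is poor for all but at most one of the functions $f_{\{v\}}$. If $x^\circ\in\mathcal K$, this follows from (b). Otherwise $x^\circ$ lies in the cap of some $v_0$. Then either $|x-x^\circ|>3\zeta$, or the term of $v_0$ in (20) exceeds $\omega/4-3\zeta\ge3\zeta$. In both cases, (a) applies to every $v\ne v_0$.

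Now fix the random choices of an algorithm that makes at most $T$ evaluations, and run it on $f_\emptyset$. For all but at most $T+1$ vectors $v$, its run on $f_{\{v\}}$ is identical and ends at a poor point. For uniformly random $v$, its success probability is thus at most $(T+1)/|V|$. Hence $T\ge\frac23|V|-1$. ∎
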